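# Causal Mixture Models with Shared Labels: Consistent Scoring and Polynomial-Time Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal mixture model, hidden labels select one of several linear Gaussian mechanisms for each variable. Mameche, Kalofolias and Vreeken (2025) give a consistency theorem for a latent-aware BIC in this model. It is asymptotic, needs generic parameters and a maximum likelihood oracle, and rests on a factorization that can fail once two variables share a label. We construct a decomposable score that is strongly consistent for every parameter value and every joint law of the labels. With boundedly many mechanisms per variable, it is computed from eigenvalues in polynomial time. For generic coefficients, we determine exactly which causal graphs can be told apart, and we recover this class in polynomial time when the unmixed variables have boundedly many parents. For bounded in-degree and random coefficients, polynomially many samples suffice, although the data may be a mixture of exponentially many Gaussians. We also show that the latent-aware BIC can be inconsistent when a label is shared.

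## 1 Introduction

Causal discovery is harder when the individuals in a sample obey different mechanisms and nobody has recorded which. Suppose that patients differ in an unmeasured metabolic type. The type changes how a dose determines the blood concentration of a drug, and also how the concentration determines the response. The concentration then carries information about the type, so the response given the concentration is a mixture of regressions whose weights vary with the regressor. With many hidden types, the joint distribution has exponentially many components.

Mameche et al. [2025] describe such data by *causal mixture models* (CMMs). They score each variable by the BIC of a mixture of regressions with constant weights. Their Theorem 3.3 states that, for generic parameters and exact maximum likelihood fits, the true parent set eventually beats the deletion or reversal of an edge. Their Corollary 3.4 concludes that the score is consistent. They note that the fits are NP-hard in general, and conjecture that EM may be used instead. Constant weights are correct for independent labels, but not in the example above.

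**Consistency without an Oracle** We replace the likelihood by a differential equation in which the mixing weights do not appear. This improves the theorem as follows, where the number of mechanisms per variable is treated as a constant.

| | Mameche et al. [2025] | This work |
|---|---|---|
| Labels | weights constant given the parents | any joint law (Thm. 3.3) |
| Consistency of the score | generic parameters | all parameters (Thm. 3.3) |
| Computing the score | likelihood oracle | polynomial time (Sec. 3) |
| Generic identifiability | local comparisons, Markov class | exact class (Thm. 3.4) |
| Search | greedy, no time bound | polynomial if unmixed nodes have bounded in-degree (Thm. 4.1) |
| Sample size | no bound | polynomial for bounded in-degree and random coefficients (Thm. 6.2) |

A change of score is necessary, since the latent-aware BIC adds a false edge on an open set of models with a shared label (Proposition 6.1). All proofs are in the appendix.

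## 2 Causal Model

Let $G$ be a DAG on $V=\{1,\dots,n\}$ with parent sets $\mathrm{Pa}_j$. A CMM on $G$ has a hidden label vector $Z=(Z_1,\dots,Z_n)$ and equations

$$X_j=\alpha_{jZ_j}+\beta_{jZ_j}^\top X_{\mathrm{Pa}_j}+N_j,\qquad N_j\sim\mathcal N(0,\sigma_j^2),\quad \sigma_j>0, \tag{1}$$

where $N_1,\dots,N_n,Z$ are independent. The label $Z_j$ takes each value in $\{1,\dots,K_j\}$ with positive probability. The joint law of the labels is otherwise arbitrary.

We call the affine maps in (1) *mechanisms*, and call $j$ *mixed* if $K_j\ge2$. A bound $K\ge\max_jK_j$ is given. We write $\theta$ for the vector of all intercepts and slopes, and $P$ for the law of $X$.

The labels are *grouped* if the mixed nodes split into groups, with equal labels within a group and independent labels across groups. This is the model of Mameche et al., in which each group belongs to one mixing variable.

**Components** Throughout, $z$ ranges over the support of $Z$. Given $Z=z$, the vector $X$ has a Gaussian density $p_z$, which we call a *component*. For $j\notin A$, write the conditional law of $X_j$ given $X_A$ under $p_z$ as $\mathcal N(m_z^{j|A}(x_A),v_z^{j|A})$. If $A$ contains $\mathrm{Pa}_j$ and no descendant of $j$, then

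$$m_z^{j|A}(x_A)=\alpha_{jz_j}+\beta_{jz_j}^\top x_{\mathrm{Pa}_j},\qquad v_z^{j|A}=\sigma_j^2 . \tag{2}$$

**Graphical Model** A DAG $H$ *represents* $P$ if $P$ is the law of some CMM on $H$ with $K'_j\le K$ mechanisms at each node $j$. Its dimension $\dim H$ is the least value of $\sum_jK'_j(|\mathrm{Pa}^H_j|+2)$ over these CMMs. This is the usual parameter count for one mixture of regressions per node.

We call $H$ *mixture equivalent* to $G$, written $H\approx G$, if the two graphs have the same skeleton and v-structures and every mixed node has the same parents in both. Every node counts as its own ancestor. A set is *ancestral* if it contains the ancestors of its members.

The next assumption is needed to identify $G$. Consistency of the score does not use it.

**Assumption 1** (Mixture Faithfulness)**.** For all $j$ and $A\subseteq V\setminus\{j\}$:

- **(a)** If $z_j\ne z'_j$, then $m_z^{j|A}(0)\neq m_{z'}^{j|A}(0)$.
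- **(b)** If $j$ is mixed and $\mathrm{Pa}_j\not\subseteq A$, then $v_z^{j|A}$ is not constant in $z$.
- **(c)** Let $i\notin A\cup\{j\}$. Suppose that $i$ and $j$ are adjacent, or that some unshielded triple $i-l-j$ has as its middle node a collider in $A$ or a non-collider outside $A$. Then every $m_z^{j|A\cup\{i\}}$ depends on $x_i$.
- **(d)** If $A$ is ancestral and $j$ has a mixed ancestor outside $A$, then $m_z^{j|A}$ is not constant in $z$.

**Lemma 2.1.** *For every graph, label law and choice of noise variances, Assumption 1 holds for Lebesgue-almost every $\theta$.*

**Problem 1.** *From $r$ independent observations of $X$, recover $G$ up to mixture equivalence, the numbers $K_j$ and the mechanisms. If the labels are grouped, also recover the groups and their weights.*

## 3 Theory

We use the notion of consistency of Chickering [2002] in its almost sure form, with smaller scores being better. We measure fit by representability, because shared labels create dependences in $P$ that are not causal.

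**Definition 3.1** (Consistent Scoring Criterion)**.** A score $S$ is *strongly consistent* at $P$ if, almost surely, for all large $r$ and all DAGs $H,H'$:

1. if $H$ represents $P$ and $H'$ does not, then $S(H)<S(H')$;
2. if both represent $P$ and $\dim H<\dim H'$, then $S(H)<S(H')$.

The idea behind our score is as follows. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The operator $y+v\partial_y-m(x)$ annihilates $\varphi_v(y-m(x))$. Such operators with a common $v$ commute with each other and with multiplication by functions of $x$. Their product therefore annihilates a mixture of regressions, however its weights depend on $x$. Once $v$ is fixed, searching for an annihilating polynomial in $x$ and $y+v\partial_y$ is a linear problem.

Fix $j$, sets $B\subseteq A\subseteq V\setminus\{j\}$, and $1\le k\le K$. Let $p$ be the density of $W=(X_A,X_j)$, with argument $w=(x_A,y)$. Let $\mathcal L_k(B)$ be the real span of the *basis operators* $x_B^ay^b\partial_y^c$ with $|a|+b+c\le k$. For $L\in\mathcal L_k(B)$ with formal adjoint $L^*$, put

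$$\Psi_L(t)=\int e^{\mathrm it^\top w}(Lp)(w)\,dw=\mathbb E\Big[(L^*e^{\mathrm it^\top w})\big|_{w=W}\Big].$$

Let $\hat\Psi_L$ be the corresponding sample mean. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure in $t$.

Put $D_\tau=(1-\tau)y+\tau\partial_y$. Let $q(x_B,u)$ range over the real polynomials of degree at most $k$ whose coefficient vector has Euclidean norm one. Define

$$\hat T_k(j,B,A)=\min_{\tau\in\{1/r,\dots,(r-1)/r\}}\ \min_q\ \big\|\hat\Psi_{q(x_B,D_\tau)}\big\|^2,\qquad \hat v_k(j,B,A)=\frac{\hat\tau}{1-\hat\tau}, \tag{3}$$

where $(\hat\tau,\hat q)$ is any minimizer.

Integrating over $t$ gives the closed form

$$\|\hat\Psi_L\|^2=\frac1{r^2}\sum_{s,s'=1}^r L_w^*L_{w'}^*\,e^{-|w-w'|^2/2}\Big|_{w=W_s,\ w'=W_{s'}} .$$

This is a quadratic form in the coefficients of $q$. Computing (3) thus means finding the smallest eigenvalues of $r-1$ explicit symmetric matrices of order at most $(|A|+2)^k$. For fixed $K$, this takes polynomially many arithmetic operations in $r$ and $|A|$. An additive error of $O(1/r)$ in the eigenvalues affects none of our proofs.

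**Definition 3.2** (Stein Score)**.** Let $S(H)=\sum_jS(j,\mathrm{Pa}_j^H)$, where

$$S(j,A)=\min_{1\le k\le K}\Big\{r\,\hat T_k(j,A,A)+(\log r)^2\log\hat v_k(j,A,A)+k(|A|+2)\log r\Big\}.$$

The first term rejects parent sets that admit no description by $k$ mechanisms. The second rejects graphs that miss a dependence within the components. The third is the BIC penalty.

**Theorem 3.3** (Consistency of the Stein Score)**.** *The score $S$ is strongly consistent at the law of every CMM, for all coefficients, all noise variances and every joint law of the labels.*

We next determine which graphs the score selects.

**Theorem 3.4** (Identifiability)**.**

1. *Every $H\approx G$ carries a CMM with the same joint law of $(X,Z)$ and the same mechanisms at the mixed nodes.*
2. *Under Assumption 1, the DAGs of least dimension among those that represent $P$ are exactly the DAGs $H\approx G$.*

By the first part, no method can distinguish mixture equivalent graphs, even if it observes the labels.

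**Corollary 3.5.** *For almost every $\theta$, almost surely and for all large $r$, every minimizer of $S$ is mixture equivalent to $G$. If every edge has a mixed endpoint, then $G$ is the only minimizer. Any DAG that omits or reverses an edge into a mixed node scores worse than $G$ by a margin linear in $r$.*

The last statement covers the comparisons in Theorem 3.3 of Mameche et al., now without an oracle and for arbitrarily dependent labels.

## 4 Algorithm

The statistic (3) also lets us find the equivalence class without searching over DAGs. We say that the *test* $(j,B,A,k)$ *passes* if $\hat T_k(j,B,A)\le r^{-1/2}$.

**Algorithm 1** (input: the data, $K$, and an integer $d\ge0$; abort if a step is impossible)

1. *Mixed nodes.* Declare $j$ unmixed, with $\hat K_j=1$, if $(j,A,A,1)$ passes for some $A$ with $|A|\le d$. Declare the other nodes mixed.
2. *Their parents.* Set $U=\emptyset$ and repeat until $U=V$:
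   - If $(j,U,U,1)$ passes for some $j\notin U$, add all such $j$ to $U$ at once.
   - Otherwise pick a mixed $j\notin U$ for which $(j,U,U,K)$ passes. Let $\hat K_j$ be the least $k$ for which $(j,U,U,k)$ passes. Let $\widehat{\mathrm{Pa}}_j$ consist of the $i\in U$ for which $(j,U\setminus\{i\},U,K)$ fails. Add $j$ to $U$.
3. *Skeleton.* Start from the complete undirected graph. For each ordered pair $(i,j)$, try every $A\subseteq V\setminus\{i,j\}$ such that $|A|\le d$, or such that $j$ is mixed and $A=\widehat{\mathrm{Pa}}_j$. If $(j,A,A\cup\{i\},K)$ passes, delete $i-j$ and record $A$ as its separating set.
4. *Orientation.* At each mixed $j$, direct the edges from $\widehat{\mathrm{Pa}}_j$ inward and all others outward. Orient each unshielded triple as a collider if its middle node is outside the recorded separating set. Return a DAG that extends these orientations and has no further v-structures.

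**Mechanisms** Fit the unmixed nodes by least squares. For mixed $j$, take $(\hat\tau,\hat q)$ from the test $(j,\widehat{\mathrm{Pa}}_j,\widehat{\mathrm{Pa}}_j,\hat K_j)$. Let $u_k$ be the roots of $\hat q(0,\cdot)$, and set

$$\hat\sigma_j^2=\frac{\hat\tau}{1-\hat\tau},\qquad \hat\alpha_{jk}=\frac{u_k}{1-\hat\tau},\qquad \hat\beta_{jk}=-\frac{\nabla_x\hat q(0,u_k)}{(1-\hat\tau)\,\partial_u\hat q(0,u_k)}. \tag{4}$$

**Mixing Structure** For grouped labels, visit the mixed nodes in a topological order of the output. Let $f_{lk}(x)$ be the conditional density of $x_l$ under mechanism $k$. For each group $g$ of nodes already visited, with weights $\gamma_g$, define a probability vector $\omega_g$ by

$$\omega_{gk}(x)\propto\gamma_{gk}\prod_{l\in g}f_{lk}(x).$$

At node $j$, plug in the estimates and maximize the likelihood of $\sum_k\omega_k(x)f_{jk}(x)$ over two kinds of candidates:

- $\omega$ is a permutation of some $\omega_g$ with $\hat K_j$ entries. If this wins, $j$ joins $g$ and its mechanisms are renumbered to match.
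- $\omega$ is a constant probability vector with entries in $r^{-1}\mathbb Z$. If this wins, $j$ opens a new group with these weights.

**Theorem 4.1** (Polynomial-Time Discovery)**.** *Suppose that Assumption 1 holds and that every unmixed node has at most $d$ parents. Algorithm 1 runs $O(Kn^{d+2})$ tests. Almost surely, for all large $r$, it returns a DAG $H\approx G$ and all $K_j$. The estimated mechanisms and variances converge, up to numbering, to those of the CMM on $H$. For grouped labels, the groups are eventually correct and their weights converge. For fixed $K$ and $d$, the whole procedure takes polynomial time.*

Mixed nodes may have any number of parents. If all nodes are mixed, the choice $d=0$ recovers an arbitrary DAG exactly.

## 5 Related Work

The closest work is that of Mameche et al. [2025], from whom we take the model and the problem. Steps 3 and 4 of our algorithm follow the PC algorithm [Spirtes et al., 2001]. Assumption 1(c) is the adjacency and orientation faithfulness of Ramsey et al. [2006], imposed on each component.

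**Mixture Modeling and Causal Discovery** Kumar et al. [2024] learn a mixture of interventions by estimating all its Gaussian components with the method of Belkin and Sinha [2010]. They allow noise variances to change, but their polynomial bound needs a fixed total number of components. A CMM can have $K^n$ of them. Saeed et al. [2020] study the conditional independences of mixtures of DAGs. Mazaheri et al. [2023] treat discrete variables with one small latent class. Hulsman et al. [2026] identify latent regimes in a broad nonlinear class and estimate them by EM.

**Mixtures of Regressions** Encoding several hyperplanes by one polynomial, and recovering them by differentiation as in (4), is generalized PCA [Vidal et al., 2005]. Finding a common noise variance from a singular moment matrix goes back to Lindsay [1989]. Hojjatinia et al. [2018] use both ideas for switched systems, minimizing a singular value over the variance, and (3) is a kernel analogue of their estimator.

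Its norm is a kernel Stein discrepancy [Chwialkowski et al., 2016; Liu et al., 2016], minimized as in Barp et al. [2019]. Differential operators that remove Gaussian components appear in Liu and Moitra [2021]. What we need in addition is an exact description of when the statistic vanishes, valid also for wrong parent sets (Lemma B.1). Cao et al. [2027] learn mixtures of regressions in time polynomial also in the number of components, but for standard Gaussian covariates.

**Causal Identifiability** Mixture equivalence is the graph relation that arises from observational data together with single-node interventions on the mixed nodes [Hauser and Bühlmann, 2012]. Hoyer et al. [2008] obtain a related class for linear models with some non-Gaussian errors. Here the class is obtained from one unlabeled and confounded sample.

## 6 Evaluation

Our evaluation is analytical, and we report no experiments. We ask (i) whether the latent-aware BIC already handles shared labels, and (ii) how many samples our method needs.

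### 6.1 The Latent-Aware BIC under Shared Labels

The latent-aware BIC fits, at each node, mixtures of at most $K$ regressions with constant weights and a common variance. It then sums the best BIC values over the nodes.

**Proposition 6.1.** *Consider two nodes with no edge and a common binary label. On a nonempty open set of parameters, almost surely and for all large $r$, the latent-aware BIC prefers $X_1\to X_2$ to the true graph. This holds for maximum likelihood, and for any fitting routine that returns the least squares fit when there is one component.*

As guarantees for the causal graph, neither Corollary 3.4 nor Conjecture 3.5 of Mameche et al. therefore extends to shared labels.

### 6.2 Sample Complexity

When all in-degrees are at most $d$, we replace Step 2 by the following step.

> 2′. For each mixed $j$, let $\hat K_j$ be the least $k$ such that $(j,A,A,k)$ passes for some $A$ with $|A|\le d$. Let $\widehat{\mathrm{Pa}}_j$ be a smallest such $A$.

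**Theorem 6.2** (Polynomial Sample Complexity)**.** *For all $K,d$ and $\Lambda\ge1$ there are constants $C_0,C_1$ with the following property. Fix a DAG $G$ of in-degree at most $d$, variances $\sigma_j^2\in[1/\Lambda,\Lambda]$, and any label law with $K_j\le K$ and $\mathbb P(Z_j=k)\ge1/\Lambda$ for $k\le K_j$. Draw the coefficient vectors of the nodes independently, with entries in $[-\Lambda,\Lambda]$ and densities at most $\Lambda$. Let $\delta\in(0,1/2)$ and $M=2+\max_j\mathbb E_\theta|X_j|^{C_0}$.*

*With probability at least $1-\delta$ over $\theta$, the following holds for each*

$$r\ge(nM/\delta)^{C_1}.$$

*With probability at least $1-\delta$ over the sample, Algorithm 1 with Step 2′ returns a DAG $H\approx G$ and all $K_j$.*

The theorem assumes no faithfulness margin and no separation between mechanisms. It places no bound on the out-degrees or on the number of mixing variables.

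## 7 Conclusion

Causal mixture models admit a consistent decomposable score that needs neither a likelihood oracle nor independent labels. Generically, the data determine the Markov equivalence class and the orientation of every edge at a mixed node, and nothing more about the graph. For sparse graphs with random coefficients, this can be learned with polynomial time and samples. Whether polynomially many samples also suffice for dense graphs remains open.

## A Preliminaries

We use four published results.

- **Iterated logarithm** [Ledoux and Talagrand, 1991, Ch. 8]. The mean of $r$ i.i.d. centered, square-integrable variables in a separable Hilbert space has norm $O(\sqrt{\log\log r/r})$ almost surely.
- **Covered reversals** [Chickering, 1995]. An edge $i\to j$ is *covered* if $\mathrm{Pa}_j=\mathrm{Pa}_i\cup\{i\}$. Two DAGs with the same skeleton and v-structures are joined by a sequence of DAGs in which each step reverses a covered edge. Only edges on which the two DAGs differ are reversed.
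- **Extension** [Dor and Tarsi, 1992]. If a partially directed graph extends to a DAG with no further v-structures, such an extension can be found in polynomial time.
- **Remez inequality** [Brudnyi and Ganzburg, 1973]. Let $F$ be a real polynomial of degree at most $e$, let $\Omega\subset\mathbb R^s$ be a convex body, and let $\Omega'\subseteq\Omega$ have positive volume. Then $\sup_\Omega|F|\le(4s\operatorname{vol}\Omega/\operatorname{vol}\Omega')^e\sup_{\Omega'}|F|$.

We also need a standard independence property.

**Lemma A.1.** *Let $g_1,\dots,g_s$ be distinct nondegenerate Gaussian densities and let $h_1,\dots,h_s$ be polynomials. If $\sum_ih_ig_i=0$, then every $h_i=0$.*

*Proof.* Discard the terms with $h_i=0$ and suppose that some remain. Each $\log(g_i/g_l)$ with $i\ne l$ is a nonconstant polynomial. Choose a line on which none of these is constant and no $h_i$ vanishes identically. Toward one end of the line, one $g_i$ dominates all the others exponentially. Dividing by it shows that $h_i$ tends to zero along the line, a contradiction. ∎

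In particular, a finite Gaussian mixture determines its set of components [Yakowitz and Spragins, 1968].

## B Proof of Theorem 3.3

Let $T_k(j,B,A)$ be the minimum of $\|\Psi_{q(x_B,D_\tau)}\|^2$ over all $q$ as in (3) and all $\tau\in[0,1]$. It is attained, by compactness.

Suppose that $v_z^{j|A}$ has the same value $v$ for all $z$, and that every $m_z^{j|A}$ depends only on $x_B$. Then let $\kappa(j,B,A)$ be the number of distinct functions $m_z^{j|A}$. In all other cases, put $\kappa(j,B,A)=\infty$. We drop the arguments when they are fixed.

**Lemma B.1** (Annihilation)**.** *We have $T_k=0$ if and only if $\kappa\le k$. In that case every minimizer has $\tau=\tau^*:=v/(1+v)$. If $k=\kappa$, the minimizing $q$ is proportional to $\prod_m\big(u-(1-\tau^*)m(x)\big)$, where $m$ ranges over the distinct functions $m_z^{j|A}$.*

*Proof.* Let $L=q(x_B,D_\tau)$. Since $\Psi_L$ is the Fourier transform of $Lp$, we have $\|\Psi_L\|=0$ exactly when $Lp=0$. The operator $L$ multiplies each Gaussian density by a polynomial. By Lemma A.1, $Lp=0$ exactly when $L$ annihilates every Gaussian component of $p$.

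Write such a component as $g=g_A(x)\varphi_v(y-m(x))$, and put $\zeta=1-\tau-\tau/v$. For any polynomial $h$,

$$D_\tau(hg)=\big[\zeta yh+(\tau/v)mh+\tau\partial_yh\big]g. \tag{5}$$

Suppose first that $\zeta\neq0$. Let $q$ have degree $b$ in $u$, with leading coefficient $q_b(x_B)\ne0$. By (5), the coefficient of $y^b$ in $Lg/g$ is $\zeta^bq_b$. Hence $Lg\ne0$.

Suppose next that $\zeta=0$, that is, $\tau=v/(1+v)$. Then $\tau/v=1-\tau$, and (5) gives

$$Lg=q\big(x_B,(1-\tau)m(x)\big)\,g.$$

This vanishes exactly when $u-(1-\tau)m(x)$ divides $q$ in $\mathbb R[x_A,u]$.

Thus $Lp=0$ exactly when $\tau=v_z^{j|A}/(1+v_z^{j|A})$ for all $z$ and all these linear polynomials divide $q$. A divisor of a nonzero polynomial involves only the variables of that polynomial, so each $m$ must depend only on $x_B$. Distinct $m$ give coprime divisors, so there can be at most $k$ of them. Conversely, if $\kappa\le k$, their normalized product is an admissible $q$. It is the only one up to sign when $k=\kappa$. ∎

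**Lemma B.2** (Sampling)**.** *Almost surely, the following hold. If $\kappa>k$, then $\hat T_k\to T_k>0$. If $\kappa\le k$, then $r\hat T_k=O(\log\log r)$ and $\hat v_k-v=O(r^{-c})$ for some $c>0$.*

*Proof.* Let $\varepsilon_r$ be the supremum of $\|\hat\Psi_L-\Psi_L\|$ over $L=q(x_B,D_\tau)$ with $\tau\in[0,1]$. These operators have bounded coefficients in the finite basis of $\mathcal L_k(B)$. For each basis operator, $\hat\Psi_L-\Psi_L$ is a mean of i.i.d. centered Hilbert space variables. They are square-integrable because $W$ has all moments. Hence $\varepsilon_r=O(\sqrt{\log\log r/r})$.

The map $\tau\mapsto\Psi_{q(x_B,D_\tau)}$ is polynomial, so it has a Lipschitz constant $\ell$ on $[0,1]$ that is uniform in $q$. Therefore

$$\big|\hat T_k^{1/2}-T_k^{1/2}\big|\le\varepsilon_r+\ell/r. \tag{6}$$

With Lemma B.1, this proves the claims on $\hat T_k$.

Now let $\kappa\le k$. Let $\Gamma(\tau)$ be the positive semidefinite matrix of the quadratic form $q\mapsto\|\Psi_{q(x_B,D_\tau)}\|^2$. By Lemma B.1, the polynomial $\det\Gamma(\tau)$ has $\tau^*$ as its only zero in $[0,1]$. Let $\mu$ be the multiplicity of this zero. Since $\Gamma$ is bounded,

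$$\lambda_{\min}(\Gamma(\tau))\ge c_1\det\Gamma(\tau)\ge c_2|\tau-\tau^*|^\mu\qquad\text{on }[0,1]$$

for some $c_1,c_2>0$. On the other hand,

$$\lambda_{\min}(\Gamma(\hat\tau))^{1/2}\le\hat T_k^{1/2}+\varepsilon_r=O(\sqrt{\log\log r/r}).$$

So $\hat\tau-\tau^*=O(r^{-c})$. The claim on $\hat v_k$ follows because $\tau^*<1$. ∎

For a DAG $H$, write $\kappa_j^H=\kappa(j,\mathrm{Pa}_j^H,\mathrm{Pa}_j^H)$. If all $\kappa_j^H$ are finite, let $v_j^H$ be the corresponding common variances, and put

$$\Delta(H)=\sum_j\log v_j^H-\sum_j\log\sigma_j^2.$$

**Lemma B.3** (Representation)**.** *Whenever it is defined, $\Delta(H)\ge0$. The DAG $H$ represents $P$ if and only if all $\kappa_j^H\le K$ and $\Delta(H)=0$. In that case $\dim H=\sum_j\kappa_j^H(|\mathrm{Pa}_j^H|+2)$.*

*Proof.* By (1), the covariance matrix of every component has determinant $\prod_j\sigma_j^2$. Take a topological order of $H$. The same determinant is the product of the conditional variances of each variable given all its predecessors. Each factor is at most $v_j^H$, with equality exactly when the regression on the predecessors involves only $\mathrm{Pa}_j^H$. Thus $\Delta(H)\ge0$, with equality exactly when every component factorizes along $H$.

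Suppose that a CMM on $H$, with $K'_j\le K$ mechanisms at node $j$, has law $P$. By Lemma A.1, its set of components is $\{p_z\}$. Applying (2) to this CMM gives $\kappa_j^H\le K'_j$. Its components factorize along $H$, so $\Delta(H)=0$.

Conversely, suppose that the two conditions hold. Use the distinct functions $m_z^{j|\mathrm{Pa}_j^H}$ as the mechanisms of $j$, and $v_j^H$ as its noise variance. Let the label of $j$ be the index of $m_Z^{j|\mathrm{Pa}_j^H}$. This CMM has law $P$ and exactly $\kappa_j^H$ mechanisms at $j$. ∎

*Proof of Theorem 3.3.* There are finitely many tests, so Lemma B.2 holds for all of them at once. On the grid in (3) we have $|\log\hat v_k|\le\log r$. A term of the minimum in Definition 3.2 with $k<\kappa$ is therefore eventually at least $cr$, for some $c>0$. A term with $k\ge\kappa$ equals

$$(\log r)^2\log v+k(|A|+2)\log r+o(\log r).$$

If some $\kappa_j^H>K$, it follows that $S(H)\ge c'r$ eventually, for some $c'>0$. Otherwise each minimum is eventually attained at $k=\kappa_j^H$, and

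$$S(H)=(\log r)^2\Big(\sum_j\log\sigma_j^2+\Delta(H)\Big)+\log r\sum_j\kappa_j^H(|\mathrm{Pa}_j^H|+2)+o(\log r).$$

By Lemma B.3, a DAG that does not represent $P$ loses to one that does by at least a constant times $(\log r)^2$. If $H$ and $H'$ both represent $P$, then

$$S(H')-S(H)=(\dim H'-\dim H+o(1))\log r.$$

Both parts of Definition 3.1 follow. ∎

## C Proof of Theorem 3.4

We first show that Assumption 1 is generic.

*Proof of Lemma 2.1.* For fixed $z$, the variance $v_z^{j|A}$ and the coefficients of $m_z^{j|A}$ are rational functions of $\theta$. Their denominators are principal minors of a positive definite matrix, so they never vanish. Each of the finitely many requirements holds as soon as one such function, or one difference of two, is nonzero. It therefore suffices to give one *witness* $\theta$ for each requirement. Coefficients that are not mentioned are zero.

- **(a)** Set $\alpha_{jk}=k/K_j$. Then $m_z^{j|A}=z_j/K_j$.
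- **(b)** Use the same intercepts, pick $i\in\mathrm{Pa}_j\setminus A$, and give $i$ slope 1 in mechanism 1 of $j$. Then $v_z^{j|A}$ is $\sigma_j^2+\sigma_i^2$ if $z_j=1$, and $\sigma_j^2$ otherwise.
- **(c)** In all mechanisms, put slope 1 on the edge $i-j$, or on the two edges of $i-l-j$. All other variables are then independent noise. In the adjacent and non-collider cases, $X_i$ and $X_j$ have positive covariance and are jointly independent of $X_A$. In the collider case, their covariance given $X_A$ is $-\sigma_i^2\sigma_j^2/(\sigma_i^2+\sigma_j^2+\sigma_l^2)\neq0$.
- **(d)** Let $l\notin A$ be a mixed ancestor of $j$. Set $\alpha_{lk}=k/K_l$, and in all mechanisms put slope 1 along a directed path from $l$ to $j$. The path avoids $A$ because $A$ is ancestral. Hence $m_z^{j|A}=z_l/K_l$. ∎

*Proof of Theorem 3.4.* (1) Let $H\approx G$. Every edge at a mixed node has the same direction in both graphs. So $H$ is reached from $G$ by reversing covered edges $i\to j$ between unmixed nodes.

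For such an edge, the product of the factors of $i$ and $j$ in $p_z$ is a Gaussian density of $(x_i,x_j)$. Its mean is affine in $x_{\mathrm{Pa}_i}$, its covariance is constant, and neither depends on $z$. Factorizing it in the other order gives a CMM on the reversed graph, with the same components and the same equations at all other nodes.

(2) Let $H$ represent $P$. By Lemma B.3, all $\kappa_j^H$ are finite and the components factorize along $H$. Assumption 1(a) gives $\kappa_j^H\ge K_j$. Assumption 1(b) gives $\mathrm{Pa}_j^H\supseteq\mathrm{Pa}_j$ for mixed $j$.

Let $i,j$ be nonadjacent in $H$, named so that $i$ is not a descendant of $j$ in $H$. Put $A=\mathrm{Pa}_j^H$. Then

$$m_z^{j|A\cup\{i\}}\text{ does not depend on }x_i. \tag{7}$$

By (c), $i$ and $j$ are nonadjacent in $G$. So the skeleton of $H$ contains that of $G$. Since $\kappa_j^G=K_j$ by (2) and (a),

$$\begin{aligned}\dim H&=2n+|E(H)|+\sum_j(\kappa_j^H-1)(|\mathrm{Pa}_j^H|+2)\\&\ge 2n+|E(G)|+\sum_j(K_j-1)(|\mathrm{Pa}_j|+2)=\dim G.\end{aligned}$$

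Equality forces equal skeletons and equal parent sets at the mixed nodes. Consider then an unshielded triple $i-l-j$, with $A$ as above. If $l\in A$, then $l$ is not a collider in $H$. If $l\notin A$, then $j\to l$ in $H$, and also $i\to l$ because $i$ is not a descendant of $j$. So $l$ is a collider in $H$ exactly when $l\notin A$. By (7) and (c), the same is true in $G$. Hence $H\approx G$.

Conversely, by part (1), every $H\approx G$ represents $P$ with dimension at most $\dim G$. ∎

*Proof of Corollary 3.5.* The first claim combines Lemma 2.1 with Theorems 3.3 and 3.4. The second holds because $\approx$ fixes every edge at a mixed node. For the third, Assumption 1(b) gives $\kappa_j^H=\infty$ at the mixed node. So $S(H)\ge c'r$ eventually, while $S(G)=O((\log r)^2)$. ∎

## D Proof of Theorem 4.1

Steps 1, 2 and 3 use $O(n^{d+1})$, $O(n^2+Kn)$ and $O(n^{d+2})$ tests. The grouping stage compares at most $nK!+(r+1)^K$ candidates per node. This gives the running time. By Lemma B.2, almost surely and for all large $r$, each test $(j,B,A,k)$ passes exactly when $\kappa(j,B,A)\le k$. We assume this below.

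**Step 1.** An unmixed node passes with $A=\mathrm{Pa}_j$, by (2). A mixed node never passes, by (a).

**Step 2.** We show by induction that $U$ is ancestral and that each round enlarges it.

Suppose that $j\notin U$ has no mixed ancestor outside $U$. Substituting the equations (1) expresses $X_j$ as an affine function of $X_U$ and of noise terms outside $U$, with coefficients free of $Z$. These noise terms are independent of $(X_U,Z)$, so $(j,U,U,1)$ passes. For every other $j\notin U$ this test fails, by (d). The first branch therefore keeps $U$ ancestral and adds no mixed node.

If no node passes this test, every source of the graph induced on $V\setminus U$ is mixed. Each such source passes $(j,U,U,K)$, by (2). Conversely, by (b), any mixed node that passes has $\mathrm{Pa}_j\subseteq U$, so adding it keeps $U$ ancestral. For this node, (2) and (a) give $\hat K_j=K_j$, while (2) and (c) give $\widehat{\mathrm{Pa}}_j=\mathrm{Pa}_j$.

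**Steps 3 and 4.** By (c), no edge of $G$ is deleted. If $i$ and $j$ are nonadjacent, name them so that $i$ is not a descendant of $j$. The set $A=\mathrm{Pa}_j$ is tried, and its test passes by (2). So the skeleton is correct.

By (c), the middle node of an unshielded triple lies outside the recorded set exactly when it is a collider. Thus all orientations agree with $G$. They include all its v-structures and all edges at mixed nodes. Hence $G$ is an admissible extension, and every admissible extension $H$ satisfies $H\approx G$.

**Mechanisms.** By Theorem 3.4(1), we may regard $H$ as the true graph. Least squares is consistent at its unmixed nodes, whose noise is independent of their parents.

At a mixed node, the objective in (3) converges uniformly. By Lemma B.1, its limit has a unique minimizer up to the sign of $q$. So $(\hat\tau,\pm\hat q)$ converges to it. By (a), the limiting polynomial has simple real roots at $x=0$, and such roots stay real and move continuously under small real perturbations. At the limit, (4) returns the true parameters by the product rule. The estimates therefore converge.

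**Groups.** We argue by induction along the topological order. Since the mixing variables are independent, Bayes' rule gives the law of $Z_j$ given the earlier variables. It is a permutation of $\omega_g$ if $j$ shares its label with the group $g$. It is constant if $j$ is the first member of its group. So the true conditional density of $X_j$ is a candidate, once we use the true parameters and allow all constant vectors.

Let $l$ be the last visited member of $g$, and let $k\ne k'$. The polynomial $\log(\omega_{gk}/\omega_{gk'})$ involves no coordinate after $x_l$. Its derivative in $x_l$ is the difference of two mechanisms divided by $\sigma_l^2$, which is nonzero. Hence different candidates have different weight functions $\omega$.

For almost every value of the earlier variables, the densities $f_{jk}$ have distinct means and are linearly independent. Different candidates thus give different conditional densities. By Gibbs' inequality, the true one uniquely maximizes the expected log-likelihood.

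The candidate set, a finite set together with a simplex, is compact. The log-densities are continuous in all parameters. Near the true mechanisms they have a quadratic envelope, since $\min_kf_{jk}\le\sum_k\omega_kf_{jk}\le\max_kf_{jk}$. By the uniform law of large numbers, and since the grid becomes dense, the plug-in maximizer converges to the true candidate. ∎

## E Proofs for Section 6

### E.1 Proof of Proposition 6.1

Let $f$ be the density of $X_2$ and $h$ its differential entropy. Let $s$ be the residual variance of the linear regression of $X_2$ on $X_1$. Consider the parameters for which

$$\tfrac12\log(2\pi es)<h. \tag{8}$$

This set is open, since both sides are continuous in the parameters. To see that it is nonempty, take $X_i=aZ+N_i$ with $Z$ uniform on $\{\pm1\}$ and unit noise variances. Then $s\le\mathbb E(X_2-X_1)^2=2$. Moreover $h=\frac12\log(2\pi e)+I(X_2;Z)$, and $I(X_2;Z)\to\log2$ as $a\to\infty$. So (8) holds for large $a$.

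The two graphs have the same local score at $X_1$, and all penalties are $O(\log r)$. With the edge, the one-component fit at $X_2$ has average log-likelihood tending to $-\frac12\log(2\pi es)>-h$. It remains to show that, for the observations $y_1,\dots,y_r$ of $X_2$, almost surely

$$\limsup_r\ \sup_g\ \frac1r\sum_{t=1}^r\log g(y_t)\le-h .$$

Here $g$ ranges over mixtures of at most $K$ normal densities with a common variance $\varsigma$.

Since $f$ is bounded, the Glivenko–Cantelli theorem gives $c>0$ such that, eventually, any $K$ intervals of length $2c$ contain at most half of the sample. The average is then at most $-\frac12\log(2\pi\varsigma)-c^2/(4\varsigma)$. This is below $-h$ whenever $\varsigma$ is below some $\varsigma_0>0$.

For $\varsigma\ge\varsigma_0$, the densities $g$ are uniformly bounded and uniformly Lipschitz. For fixed $\eta>0$, the functions $\log(g+\eta f)$ are thus equicontinuous on compact sets and have a quadratic envelope. By the Arzelà–Ascoli theorem and truncation, they obey a uniform law of large numbers. Jensen's inequality gives

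$$\mathbb E\log(g+\eta f)(X_2)\le-h+\log(1+\eta).$$

Since $\log g\le\log(g+\eta f)$, letting $\eta\to0$ completes the proof. ∎

### E.2 Proof of Theorem 6.2

Below, $c$ and $C$ denote positive constants that depend only on $K,d,\Lambda$ and may change between occurrences.

**The critical tests.** By (2), the tests $(j,\mathrm{Pa}_j,\mathrm{Pa}_j,K_j)$ have $T_k=0$. So do the tests $(j,\mathrm{Pa}_j,\mathrm{Pa}_j\cup\{i\},K)$ in which $i\ne j$ is neither a parent nor a descendant of $j$. We need these to pass. We need the following tests, with $|A|\le d$, to fail:

- **(F1)** $(j,A,A,k)$ with $k<K_j$;
- **(F2)** $(j,A,A,K_j)$ with $j$ mixed and $\mathrm{Pa}_j\not\subseteq A$;
- **(F3)** $(j,A,A\cup\{i\},K)$ with $i,j,A$ as in Assumption 1(c).

There are at most $Cn^{d+2}$ critical tests. If they come out as required, Steps 1 and 2′ return all $K_j$ and the parents of all mixed nodes. The argument for Steps 3 and 4 in Appendix D then applies unchanged.

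Fix a test of type (F1), (F2) or (F3), and let $k$ be its last entry. Take witness (a), (b) or (c), respectively, from Appendix C. Let $J$ consist of $A$, $j$, and the nodes $i,l$ if the witness uses them. Then $|J|\le d+3$. Let $\theta_J$ be the coefficients in the equations of the nodes in $J$.

If $\theta_J$ takes its witness value, every slope that enters $J$ from outside is zero. The law of $W$ is then that of the witness, *whatever the other coefficients are*. This locality makes our constants independent of $n$.

**No operator annihilates a witness.** We claim that, at the witness, $L\in\mathcal L_k(A)$ and $Lp=0$ imply $L=0$. By Lemma A.1, such an $L$ annihilates every Gaussian component of $p$.

For $v>0$, put $Y_v=y+v\partial_y$. Substituting $\partial_y=(Y_v-y)/v$ and using $Y_vy=yY_v+v$, we can write

$$L=\sum_{a,b}x_A^ay^bg_{ab}(Y_v),\qquad\deg g_{ab}\le k-|a|-b.$$

We have $Y_v\varphi_v(y-m)=m\varphi_v(y-m)$. So a component with conditional variance $v$ and regression function $m$ gives

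$$\sum_{a,b}x_A^ay^bg_{ab}(m(x))\equiv0. \tag{9}$$

For (F1), take $v=\sigma_j^2$. The functions $m$ are $K_j>k$ distinct constants. By (9), they are roots of every $g_{ab}$, so $L=0$.

For (F3), $p$ is a single Gaussian; let $v$ be its conditional variance. Since $m$ depends on $x_i$, the quantities $x_A,y,m(x)$ form an affine coordinate system. So (9) gives $L=0$.

For (F2), we have $k=K_j\ge2$, and we take $v=\sigma_j^2$. By (9), applied to labels $2,\dots,k$, every $g_{ab}$ is divisible by $\Pi(u)=\prod_{s=2}^k(u-\alpha_{js})$. Hence

$$L=\big(c_0(x_A)+c_1y+c_2\partial_y\big)\,\Pi(Y_v)$$

with $c_0$ affine and $c_1,c_2$ constant. Under label 1, $X_j$ is independent of $X_A$ and has a normal density $\phi$ with variance $v+\sigma_i^2\ne v$. As in (5), $\Pi(Y_v)\phi=h\phi$ for a polynomial $h(y)$ of degree $k-1\ge1$. Annihilating this component means that

$$c_2h'=-h\cdot\big(c_0+c_1y+c_2\phi'/\phi\big).$$

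The bracket is a polynomial. Comparing degrees in $y$ shows that it vanishes and that $c_2=0$. Then $c_0=0$ and $c_1=0$, so $L=0$. This proves the claim.

**Finitely many moments suffice.** Let $R_\nu$ be the matrix with one row for each monomial $w^e$ of degree at most $\nu$ and one column for each basis operator $L$ of $\mathcal L_k(A)$. Its entries are $\int w^e(Lp)\,dw$. They are fixed linear combinations of moments of $W$ of order at most $\nu+K$. Put $F_\nu=\det(R_\nu^\top R_\nu)$.

If $Lp\ne0$, then $\Psi_L$ is a nonzero entire function, so some moment of $Lp$ is nonzero. At a witness, the kernels of $R_\nu$ therefore decrease to $\{0\}$, and $F_\nu>0$ for all large $\nu$.

Up to renaming the nodes, the witness laws fall into boundedly many families. Each is parametrized continuously by at most $d+3$ variances and the law of $Z_j$, which range over a compact set. The sets $\{F_\nu>0\}$ are open, increase with $\nu$, and cover this compact set. So there is one $\nu=\nu(K,d,\Lambda)$ such that $F_\nu\ge c$ at all witnesses. Set $C_0=2(\nu+K+1)$.

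**Random coefficients give a margin.** Condition on the coefficients outside $J$. Given $Z$, each observed variable is a sum over the directed paths that end in it. A path contributes the intercept plus the noise of its first node, multiplied by the slopes along the path. Each node supplies at most one of its own coefficients to this product. So each variable has degree at most $|J|$ in $\theta_J$.

It follows that $F_\nu$ is a polynomial of degree at most $C$ in at most $C$ variables. Its supremum over the cube with sides $[-\Lambda,\Lambda]$ is at least $c$, because the witness lies in this cube. The Remez inequality and the density bound give

$$\mathbb P(F_\nu\le\epsilon)\le C\epsilon^{1/C}\qquad\text{for all }\epsilon>0.$$

By a union bound, with probability at least $1-\delta$, all tests (F1)–(F3) have $F_\nu\ge(\delta/n)^C$. Fix such a $\theta$. By Hölder's inequality, the entries of $R_\nu$ are at most $CM$ in absolute value. Since its size is bounded, its smallest singular value is at least $\eta:=(\delta/(nM))^C$.

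**From moments to the statistic.** Let $L=q(x_A,D_\tau)$, with $q$ as in (3) and $\tau\in[0,1]$. This operator is nonzero. Indeed, with $\xi$ standing for $\partial_y$, its top-degree part arises from that of $q$ by substituting the nonzero linear form $(1-\tau)y+\tau\xi$ for $u$. By compactness, its coefficient vector has norm between $c$ and $C$.

Up to powers of $\mathrm i$, the derivatives of $\Psi_L$ at $0$ of order at most $\nu$ are the entries of $R_\nu$ applied to this vector. So the Taylor polynomial of $\Psi_L$ of degree $\nu$ has a coefficient of modulus at least $c\eta$. By rescaling and equivalence of norms, its root mean square on the ball of radius $\rho\le1$ is at least $c\eta\rho^\nu$. The Taylor remainder on that ball is at most $CM\rho^{\nu+1}$.

Take $\rho$ to be a small constant times $\eta/M$, so that the remainder is at most half of this lower bound. The dimension is at most $d+2$, and the Gaussian weight is at least $c$ on the unit ball. Hence every test (F1)–(F3) satisfies

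$$T_k\ge c\,\eta^2\rho^{2\nu+d+2}\ge(\delta/(nM))^C. \tag{10}$$

**Sampling error.** For every critical test, the quantities in (6) satisfy $\ell\le CM$ and $\mathbb E\varepsilon_r^2\le CM/r$. The second bound holds because $\|L^*e^{\mathrm it^\top w}\|^2\le C(1+|w|^{2K})$ for each basis operator. By Markov's inequality, $\varepsilon_r\le\frac12r^{-1/4}$ for all critical tests, except with probability at most $Cn^{d+2}Mr^{-1/2}$.

Choose $C_1$ large and let $r\ge(nM/\delta)^{C_1}$. Then this probability is at most $\delta$, and $\ell/r\le\frac14r^{-1/4}$. Moreover, (10) gives $T_k^{1/2}\ge2r^{-1/4}$ for the tests (F1)–(F3). By (6), these tests fail, while the critical tests with $T_k=0$ pass. ∎

## F Limitations

As in Mameche et al., the mechanisms are linear, the noise is Gaussian with a variance that does not depend on the label, and a bound $K$ is given. Our running times have exponents that grow with $K$ and $d$. The exponent in Theorem 6.2 comes from a compactness argument and is not explicit. That theorem covers the graph and the numbers $K_j$ under bounded in-degree. Our guarantees for dense graphs, mechanisms and groups are asymptotic. We make no claim about greedy search with the Stein score, and we do not settle the conjecture on EM in the case of independent labels.
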